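# Sharp Limits on Anti-Synchronization Encirclement with Bounded Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much an acceleration limit $U$ adds to the time-averaged mean-square encirclement error, at the sampling instants, in the two-guardian model of Liu et al. The target has i.i.d. centred accelerations with nonsingular covariance and all moments finite. It is observed either exactly or, in steady state, through the noisy difference of squared ranges along a prescribed periodic, persistently exciting baseline. We show that the existing controller for the protected target uses inputs whose second moment grows at least linearly in time. For every $U$, we find the least possible excess over the prediction error, up to factors depending on the dimension and on normalized moments. As $U\to\infty$, this excess is asymptotic to $16\Lambda(\Sigma)/U^2$, where $\Sigma$ is an innovation covariance and $\Lambda$ is a nonlinear principal eigenvalue of the unit ball. For $\Sigma=sI_3$ the constant is $16\pi^2s^2$, and asymptotically optimal strategies have a unique limiting distribution of thrust.

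## 1 Introduction

An interceptor must follow a manoeuvring target with limited thrust. Liu, Yuan, Nguyen, Meng and Xie [1] address this task with two guardians flying on opposite sides of the target, a pattern called anti-synchronization (AS). They estimate the target from noisy ranges, prove mean-square error bounds, and include a distance-dependent gain to restrain the inputs. A decentralized extension with flight experiments appears in [2]. Neither work determines the best accuracy compatible with a given acceleration limit.

Existing control theory covers parts of this question. The sampled double integrator has a zero at $-1$ [3], and minimum-variance control is known to ring when it cancels such a zero [4]. Limits on the input variance lead to linear-quadratic problems [5], and quadratic functions give lower bounds under hard limits [6]. Bounded inputs can ensure mean-square boundedness of Lyapunov-stable plants [7], a class that excludes the double integrator. These results do not give the optimal cost under a hard limit.

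This paper computes that cost asymptotically. We work under Assumption 1 and the two information patterns of Section 2, and call the least excess over the prediction error the *price* $\Pi(U)$.

Firstly, with nondegenerate Gaussian-mixture accelerations, the protected-target controller of [1] respects no acceleration limit. The mean squares of its input and of its mid-sample error grow at least linearly, for every permitted choice of gains (Theorem 1).

Secondly, for every $U>0$,
$$\Pi(U)\asymp\Psi(U):=\min\Big\{\frac{S^2}{U^2},\frac{S^{4/3}}{U^{2/3}}\Big\}+\frac{w^4}{U^6}.\tag{1}$$
Here $w$ is the mean-square target acceleration, $S\ge w$ is the mean-square innovation of the half-step prediction, and the upper constant depends on the dimension and on normalized moments. The lower bound holds for arbitrary sensors, relative to the strategy's own prediction error (Theorems 2 and 3).

Finally, our main result identifies $\lim_{U\to\infty}U^2\Pi(U)$ exactly (Theorem 4). In the isotropic three-dimensional case, the limit is $4\pi^2/9\approx4.39$ times the quadratic lower bound of Theorem 2. The ratio of thrust to $U$ then has limiting density $2\sin^2(\pi r)$ on $[0,1]$ under every asymptotically optimal family of strategies.

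The proof shows that the zero at $-1$ accumulates the innovations in a random walk, which the limit confines to a ball. The link between confining a diffusion and principal eigenvalues is classical [8,9], and we use the cell problem of [10]. Similar inverse-square corrections occur for bounded normal means [11] and for codes with bounded running sums [12]. To our knowledge, the reduction for a saturated double integrator, the matching bounded controllers and the resulting asymptotics are new.

Section 2 gives the model and the problem. Section 3 contains the design and the proofs, Section 4 gives examples, and Section 5 concludes.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random vector, and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. Long-run averages are $\langle f_k\rangle=\limsup_n n^{-1}\sum_{k\le n}\mathbf Ef_k$. The principal Dirichlet eigenvalue of $-\Delta$ on $\mathbb B$ is $\lambda_1$, with positive eigenfunction $\phi$ normalized by $\int\phi^2=1$.

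## 2 System Model and Problem Formulation

### 2.1 System Model

We take the sampling period $t$ as the unit of time. To restore it, multiply velocities by $t$ and accelerations by $t^2$. The guardians $X_i=(p_i,v_i)$ and the target $\bar X=(\bar p,\bar v)$ move in $\mathbb R^d$ according to
$$X_{i,k+1}=AX_{i,k}+Bu_{i,k},\qquad \bar X_{k+1}=A\bar X_k+B\bar u_k,\qquad A=\begin{bmatrix}I&I\\0&I\end{bmatrix},\quad B=\begin{bmatrix}I/2\\I\end{bmatrix}.$$
Accelerations are held constant between samples, and the guardians' initial states are deterministic.

**Assumption 1.** The $\bar u_k$ are i.i.d., with mean zero, covariance $W\succ0$ and finite moments of all orders.

This includes nondegenerate Gaussian mixtures of the type used in [1]. Put $w=\operatorname{tr}W$. The centroid of the guardians has position $c_k$, velocity $v_k$ and input $u_k=(u_{1,k}+u_{2,k})/2$. The baseline and the AS encirclement error are
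$$q_k=p_{1,k}-p_{2,k},\qquad e_k=2(c_k-\bar p_k).$$

We consider the two information patterns $(\mathcal F_k)$ of [1].

**(P) Protected target.** The initial state $\bar X_0$ is deterministic and $\mathcal F_k=\sigma(\bar X_j:j\le k)$. We set $N=1$.

**(H) Hostile target.** The baseline is prescribed, has period $N$, and its values span $\mathbb R^d$. The difference of the squared ranges gives
$$Y_k=q_k^\top\bar p_k+\bar\eta_k,$$
where $\bar\eta_k$ is i.i.d. nondegenerate centred Gaussian noise, independent of $\bar u$. Estimation is in steady state, in the following sense.

If $q_k^\top(x+kv)=0$ for $2N$ consecutive $k$, subtracting equations $N$ apart gives $v=0$, and then $x=0$. The system is therefore observable, and its periodic Kalman predictor $\check X_k$ is exponentially stable [13]. Steady state means that the noises are indexed by $\mathbb Z$, the error $\tilde X_k=\bar X_k-\check X_k$ is the cyclostationary solution of its recursion, and $\check X_0$ is given. The field $\mathcal F_k$ is generated by all output residuals of this predictor up to time $k$.

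### 2.2 Problem formulation

**Definition 1.** A strategy is *$U$-admissible* if $u_k$ is $\mathcal F_k$-measurable, $|u_k|\le U$ almost surely, and $\sup_k\mathbf E|e_k|^2<\infty$.

Let $\hat X_k=(\hat p_k,\hat v_k)=\mathbf E[\bar X_k|\mathcal F_k]$, and define the aiming error
$$\mu_k=\mathbf E[e_{k+1}|\mathcal F_k]=2(c_{k+1}-\hat p_k-\hat v_k).$$
By orthogonality,
$$\mathbf E|e_{k+1}|^2=4\mathbf E|\bar p_{k+1}-\hat p_k-\hat v_k|^2+\mathbf E|\mu_k|^2.\tag{2}$$
Under (P) or (H), the first term is periodic and does not depend on the strategy. Denote its mean by $\varepsilon_\infty$. Under (P), $\varepsilon_\infty=w$.

**Problem 1.** Determine $\Pi(U)=\inf\langle|\mu_k|^2\rangle$ over all $U$-admissible strategies.

The optimal average error is $\varepsilon_\infty+\Pi(U)$. No $U$-admissible strategy can have a smaller ultimate bound of the kind in Theorems 2 and 3 of [1].

**Remark 1.** Individual limits $|u_{i,k}|\le U$ imply $|u_k|\le U$. Conversely, suppose the guardians start on the encirclement shape and can fly it with opposite inputs of size at most $U_\zeta$. This is possible for the constant-radius shape simulated in [1]. Then $|u_k|\le U-U_\zeta$ ensures the individual limits. Thus the limit in Theorem 4 is unchanged under individual limits, and (1) holds for $U\ge2U_\zeta$.

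## 3 Estimator and Controller Design

### 3.1 Range-based State Estimation

We use the conditional mean $\hat X_k$, which is the Kalman estimate when the accelerations are Gaussian. Define the martingale differences
$$\nu_k=(\nu_k^p,\nu_k^v)=\hat X_k-A\hat X_{k-1},\qquad \theta_k=\nu_k^p+\tfrac12\nu_k^v,\qquad \xi_k=(-1)^k\theta_k.$$

Under (P), $\nu_k=B\bar u_{k-1}$. Under (H), $\nu_k=\mathbf E[\tilde X_k|\mathcal F_k]-\mathbf E[\tilde X_k|\mathcal F_{k-1}]$. In both cases, consecutive blocks of $N$ innovations form a stationary ergodic sequence with all moments finite. Put
$$\Sigma=\frac1N\sum_{k=1}^N\mathbf E\theta_k\theta_k^\top,\qquad S=\operatorname{tr}\Sigma,\qquad M_p=\sup_k\max\Big\{\frac{\|\theta_k\|_p}{\sqrt S},\frac{\|\nu_k^v\|_p}{\sqrt w}\Big\}.$$
Constants $C,C_p$ depend only on $d$, the index $p$ and finitely many of these normalized moments. Constants $C',C'_p$ may depend on all the data, but not on time or on the dyadic level used below.

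**Lemma 1.** *Let $(\mathcal F_k)$ be any filtration with $\bar u_k$ independent of $(\mathcal F_k,\bar X_k)$. Suppose the covariances $P_k$ of $\bar X_k-\hat X_k$ are bounded, and let $P_k^{vv}$ be their velocity blocks. Up to increments of bounded sequences,*
$$\mathbf E\nu^v_k\nu_k^{v\top}=W,\qquad \mathbf E\theta_k\nu_k^{v\top}=W+P^{vv}_{k-1},\qquad \mathbf E\theta_k\theta_k^\top\succeq W+2P^{vv}_{k-1}.$$
*In particular, $\Sigma\succeq W$ under (P) and (H).*

**Proof.** Both sides of
$$(\bar X_k-\hat X_k)+\nu_k=A(\bar X_{k-1}-\hat X_{k-1})+B\bar u_{k-1}$$
are orthogonal sums. Hence $\mathbf E\nu_k\nu_k^\top=AP_{k-1}A^\top+BWB^\top-P_k$, whose blocks give the two equalities. For the inequality, expand $\mathbf E(\theta_k-\nu_k^v)(\theta_k-\nu^v_k)^\top\succeq0$. ∎

### 3.2 Anti-Synchronization Based Control with Bounded Inputs

A *$T$-motion* is a path with constant acceleration on each block $[nT,(n+1)T)$. It is a quadratic spline with control points $a_n=c(nT)+\frac T2\dot c(nT)$ and $a_{-1}=c(0)-\frac T2\dot c(0)$. On block $n$, for $0\le s\le1$,
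$$\ddot c=\frac{a_{n+1}-2a_n+a_{n-1}}{T^2},\qquad c((n+s)T)=\tfrac{(1-s)^2}2a_{n-1}+(\tfrac12+s-s^2)a_n+\tfrac{s^2}2a_{n+1}.\tag{3}$$
Every sequence of control points defines such a motion. It is causal if $a_{n+1}$ is $\mathcal F_{nT}$-measurable. Positions are convex combinations of control points, and control points of size at most $R$ give accelerations of size at most $4R/T^2$.

**The ringing mode.** Every centroid trajectory is a $1$-motion. Put
$$z_k=a_{k+1}-\hat p_k-\tfrac32\hat v_k.$$
The increment of $\hat p_k+\frac32\hat v_k$ is $\hat v_k+\theta_k$. Substitution in (3) gives, for $k\ge2$,
$$\mu_k=z_k+z_{k-1}-\theta_k,\tag{4}$$
$$u_k=-4z_{k-1}+\mu_k+\mu_{k-1}+2\theta_k+\nu_k^v.\tag{5}$$
Thus $(-1)^kz_k$ is a walk with increments $\xi_k+(-1)^k\mu_k$. The input limit essentially confines it to radius $U/4$, and only aiming errors can steer it.

**Coarse layer.** This layer uses a causal version of the dyadic expansion of a random path, with a separate input budget at each scale. Define the lines
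$$\ell_k(\tau)=\hat p_k+(\tau-k)\hat v_k\quad(k\ge1),\qquad \ell_k(\tau)=c_0+\tau v_0\quad(k\le0).$$
Let $c^T$ be the causal $T$-motion with control points $a_{n+1}=\ell_{nT}((n+\frac32)T)$, $n\ge-2$. It equals $\ell_0$ on $[0,T]$.

Fix a positive integer $T_0$ and put $T_i=2^iT_0$. The difference $D_i=c^{T_i}-c^{T_{i+1}}$ is a causal $T_i$-motion. Obtain $\tilde D_i$ by replacing with zero each of its control points whose norm exceeds
$$\varrho_i=\tfrac1{28}UT_i^2\,2^{-i/4}.$$
The coarse strategy is
$$c=\ell_0+\sum_{i\ge0}\tilde D_i.\tag{6}$$
The sum is finite at each time. Its acceleration is at most $\frac U7\sum_i2^{-i/4}<U$.

**Fine layer.** Run (6) with $T_0=1$ and limit $2\sqrt S$, and call its ringing mode $z^\circ$. Given $\rho>0$ and an adapted process $Z$ with $|Z_k|\le R$, add the $1$-motion that starts at rest at the origin and has control points
$$b_{k+1}=(-1)^kZ_k-z_k^\circ\,\mathbf 1\{|z_k^\circ|\le\rho\},\qquad k\ge0.\tag{7}$$
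The process $Z$ will be chosen so that its increments approximate $\xi_k$.

### 3.3 Convergence Analysis

Put $\delta(T)=\sqrt{ST}+\sqrt{wT^3}$.

**Lemma 2 (Coarse layer).** *If $\delta(T_0)\le UT_0^2$, then (6) is $U$-admissible, and $\limsup_k\|\mu_k\|_p\le C_p\delta(T_0)$ for every $p\ge2$.*

**Proof.** For $1\le j\le k$,
$$\ell_k(\tau)-\ell_j(\tau)=\sum_{i=j+1}^k\big(\theta_i+(\tau-i-\tfrac12)\nu_i^v\big).$$
If $j,k,\tau$ lie within $O(T)$ of each other, Burkholder's inequality bounds the $L^p$ norm by $C_p\delta(T)$. Allowing $j\le0$ adds at most $C'_pT$. Since (3) reproduces straight lines, for $\tau\in[k,k+1]$ we obtain
$$\|c^T(\tau)-\ell_k(\tau)\|_p+T\|\dot c^T(\tau)-\dot\ell_k\|_p\le C_p\delta(T)+C'_pT\,\mathbf 1\{k<3T\}.\tag{8}$$

Consequently the $n$th control point $b$ of $D_i$ satisfies
$$\|b\|_p\le2^{3i/2}\big(C_p\delta(T_0)+C'_p\mathbf 1\{n<6\}\big).$$
Also $\varrho_i\ge2^{7i/4}\delta(T_0)/28$. The deleted part therefore satisfies
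$$\|b\,\mathbf 1\{|b|>\varrho_i\}\|_p\le\frac{\|b\|_{8p}^8}{\varrho_i^7}\le2^{-i/4}\big(C_p\delta(T_0)+C'_p\mathbf 1\{n<6\}\big).$$

Without deletions, (6) telescopes to $c^{T_0}$. By the convexity in (3),
$$\|c(k+1)-c^{T_0}(k+1)\|_p\le C_p\delta(T_0)+C'_p\sum_{i:\,T_i>k/7}2^{-i/4}.$$
The last sum tends to zero. Combine this with (8) and $\mu_k=2(c(k+1)-\ell_k(k+1))$. Admissibility follows from (2). ∎

**Lemma 3 (Fine layer).** *The strategy defined by (7) is $(2\sqrt S+4R+4\rho)$-admissible, and*
$$\langle|\mu_k|^2\rangle^{1/2}\le\langle|Z_k-Z_{k-1}-\xi_k|^2\rangle^{1/2}+CS^{3/2}\rho^{-2}.$$

**Proof.** The input bound follows from (3). Since $\delta(1)\le2\sqrt S$, Lemma 2 and (5) give $\limsup_k\|z_k^\circ\|_6\le C\sqrt S$. The new ringing mode is
$$z_k=(-1)^kZ_k+z_k^\circ\mathbf 1\{|z_k^\circ|>\rho\}.$$
Its last term has $L^2$ norm at most $\|z_k^\circ\|_6^3/\rho^2$. Now apply (4). ∎

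**Lemma 4 (Confinement).** *Let $\xi'_k$ be martingale differences in $\mathbb R^d$ with $\sup_k\|\xi_k'\|_{14}\le M$ and $\langle|\xi_k'|^2\rangle\le\epsilon^2$. For $R\ge R_0(d,M)$, there is an adapted $Z$ with $|Z_k|\le R$ and*
$$\langle|Z_k-Z_{k-1}-\xi'_k|^2\rangle\le C(d,M)\,(\epsilon+R^{-1})R^{-2}.$$

**Proof.** Working coordinatewise with radius $R/\sqrt d$ reduces the claim to $d=1$. We may assume $\epsilon\le M$, and constants in this proof depend on $M$.

Set $Z_k=Ry_k$ and $y_0=0$. At step $k$, write $y=y_{k-1}$, $h=1-y^2$ and $x=\xi'_k/R$. Call the step *regular* if $h\ge R^{-1/4}$ and $|x|\le R^{-1/2}$. Define
$$y_k=\begin{cases}y+x-14x^2y/h&\text{at a regular step},\\0&\text{otherwise (a reset)}.\end{cases}$$
At a regular step, $|x|/h\le R^{-1/4}$, so $h$ changes by a factor $1+O(R^{-1/4})$. Hence $|y_k|<1$, and $F(y_k):=(1-y_k^2)^{-12}$ is bounded for fixed large $R$.

At a regular step, Taylor's formula gives
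$$F(y_k)-F(y)=F'(y)x+x^2h^{-14}\big(36h-24+O(R^{-1/4})\big)\le F'(y)x+x^2(C-h^{-14}).$$
A reset never increases $F$. If $h<R^{-1/4}$, it decreases $F$ by at least $R^3-1$.

On $\{h\ge R^{-1/4}\}$ we have $|F'(y)|\le24R^{13/4}$. The martingale property and the moment bound therefore give
$$\mathbf E[F'(y)x\mathbf 1_{\rm reg}]=-\mathbf E\big[F'(y)x\,\mathbf 1\{h\ge R^{-1/4},|x|>R^{-1/2}\}\big]=O(R^{-4}).$$
Averaging the increments of $F$ yields
$$\big\langle x^2h^{-14}\mathbf 1_{\rm reg}+(R^3-1)\mathbf 1\{h<R^{-1/4}\}\big\rangle\le C(\epsilon^2+R^{-2})R^{-2}.\tag{9}$$

By (9) and Markov's inequality, resets have frequency $O(R^{-5})$. A reset has squared defect at most $2R^2+2|\xi_k'|^2$. Splitting at $|\xi'_k|=R^{1/2}$ shows that resets contribute $O(R^{-3})$ in total.

A regular step has squared defect at most $196|\xi'_k|^4/(Rh)^2$. By Cauchy–Schwarz and (9),
$$\langle|\xi'_k|^4h^{-2}\mathbf 1_{\rm reg}\rangle\le\langle|\xi'_k|^2h^{-4}\mathbf 1_{\rm reg}\rangle^{1/2}\langle|\xi'_k|^6\rangle^{1/2}\le C(\epsilon+R^{-1}).\qquad∎$$

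**Lemma 5 (Averaging).** *For each large $R$, let $y_k$ be adapted, with*
$$R(y_k-y_{k-1})=\xi_k+m_k,\qquad \langle|m_k|^2\rangle=O(R^{-2}).$$
*Let $V$ be smooth and bounded, with bounded derivatives. Then, as $R\to\infty$,*
$$\limsup_n\Big|\frac1n\sum_{k\le n}\mathbf E\big[Rm_k^\top\nabla V(y_{k-1})+\tfrac12\operatorname{tr}(\Sigma\nabla^2V(y_{k-1}))\big]\Big|\to0.$$

**Proof.** With derivatives evaluated at $y_{k-1}$,
$$R^2\big(V(y_k)-V(y_{k-1})\big)=R(\xi_k+m_k)^\top\nabla V+\tfrac12\xi_k^\top\nabla^2V\xi_k+O\big(|m_k|^2+|m_k||\xi_k|+|\xi_k|^3/R\big).$$
The left side telescopes, the term linear in $\xi_k$ has mean zero, and the remainder has average $O(1/R)$.

It remains to replace $\xi_k\xi_k^\top=\theta_k\theta_k^\top$ by $\Sigma$. Divide time into blocks of length $L$, a multiple of $N$. Freezing $\nabla^2V$ at the start of each block has average cost $O(L/R)$. The replacement then costs at most a constant times
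$$\mathbf E\Big|L^{-1}\sum_{k=1}^L\theta_k\theta_k^\top-\Sigma\Big|.$$
This tends to zero as $L\to\infty$ by the mean ergodic theorem. Let $R\to\infty$ and then $L\to\infty$. ∎

We now examine the controller of [1] for the protected target. In our notation it is
$$u_{i,k}=2\big[(\alpha-1)g_k(p_{i,k}-\bar p_k)+(-1)^i(\zeta_{k+1}-\alpha\zeta_k)\big]+2(\bar v_k-v_{i,k}).\tag{10}$$
Here $\zeta$ is the deterministic encirclement shape, $\beta>1$ and $-1/\beta<\alpha<0$. The gain $g_k\in(1/\beta,1]$ is a function of $|p_{1,k}-\bar p_k|+|p_{2,k}-\bar p_k|$.

**Theorem 1.** *Under (P), let $\bar u_k$ be a finite mixture of nondegenerate centred Gaussians, and apply (10) at all times. There is $\kappa>0$ such that both $\mathbf E|u_n|^2$ and $\mathbf E|e(n+\frac12)|^2$ are at least $\kappa n$ for all large $n$.*

**Proof.** Put $\tilde\alpha_k=1+(\alpha-1)g_k$ and $\psi_k=e_k+v_k-\bar v_k$. Direct substitution gives
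$$e_{k+1}=\tilde\alpha_ke_k-\bar u_k,\qquad \psi_{k+1}+\psi_k=2e_{k+1},\qquad u_k=(1+\tilde\alpha_k)e_k-2\psi_k.\tag{11}$$
Since $|\tilde\alpha_k|\le\max\{1/\beta,1-1/\beta\}<1$, the errors $e_k$ are bounded in $L^2$. Moreover,
$$e(k+\tfrac12)=\tfrac12(e_k+e_{k+1})-\tfrac14(u_k-\bar u_k).\tag{12}$$
As $(-1)^n\psi_n=\psi_0+2\sum_{k=1}^n(-1)^ke_k$, it suffices to show that the variance of this sum grows at least linearly.

The gain $g_k$ depends only on $|e_k+q_k|+|e_k-q_k|$, and $q_{k+1}-\tilde\alpha_kq_k$ is deterministic. By induction, changing the signs of any of $e_1,\dots,e_n$ leaves all the $\tilde\alpha_k$ unchanged.

Let $f$ be the density of $\bar u_k$. The joint density of $e_1,\dots,e_n$ is
$$\prod_{k=0}^{n-1}f(\tilde\alpha_ke_k-e_{k+1}).$$
Condition on the unordered pairs $\{e_k,-e_k\}$ for even $k$ with $0<k<n$, and on all the other $e_k$. Each factor now contains at most one undetermined sign, so these signs are conditionally independent.

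Since $f$ is bounded and $e_k$ is bounded in $L^2$, there is $M$, independent of $k$, for which the event
$$|e_{k-1}|,|e_{k+1}|\le M,\qquad 1/M\le|e_k|\le M$$
has probability at least $1/2$. On this event the conditional odds of the two signs of $e_k$ are bounded, because $f$ is continuous and positive. Each undetermined sign therefore contributes a fixed positive amount to the expected conditional variance. ∎

The next bound uses the quadratic-function method of [6]. It allows both ranges, an adaptive baseline and any additional sensors.

**Theorem 2.** *Let $(\mathcal F_k)$ be any filtration with $\bar u_k$ independent of $(\mathcal F_k,\bar X_k)$, and let $\bar X_0\in L^2$. Suppose $u_k$ is adapted, $\mathbf E|u_k|^2\le U^2$ and $\sup_k\mathbf E|e_k|^2<\infty$. With $S=\liminf_n n^{-1}\sum_{k\le n}\mathbf E|\theta_k|^2$, we have $S\ge w$ and*
$$\langle|\mu_k|^2\rangle\ge\sup_{\kappa\ge0}\big\{4\kappa S+2\kappa^3w-\kappa^2(\kappa+1)^2U^2\big\}\ge\frac{\Psi(U)}{65}.\tag{13}$$

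**Proof.** The identity $e_{k+1}-e_k=2(v_k-\bar v_k)+u_k-\bar u_k$ shows that the relative state is bounded in $L^2$. So are the estimation error and $\chi_k=(c_k,v_k)-\hat X_k$. Lemma 1 applies and gives $S\ge w$.

Define
$$Q(x,v)=\kappa|x+\tfrac12v|^2+\kappa^2(x+\tfrac12v)^\top v+\tfrac14\kappa^2(2\kappa+1)|v|^2.$$
For $x^+=x+v+u/2$ and $v^+=v+u$, expansion verifies
$$|x^+|^2+\tfrac14\kappa^2(\kappa+1)^2|u|^2+Q(x^+,v^+)-Q(x,v)=\big|x+(\kappa+1)v+\tfrac12(\kappa+1)^2u\big|^2.$$
Apply this to $(x,v)=\chi_k$. Then $x^+=\mu_k/2$ and $\chi_{k+1}=(x^+,v^+)-\nu_{k+1}$. Orthogonality gives
$$\tfrac14\mathbf E|\mu_k|^2+\tfrac14\kappa^2(\kappa+1)^2U^2+\mathbf EQ(\chi_{k+1})-\mathbf EQ(\chi_k)\ge\mathbf EQ(\nu_{k+1}).$$
By Lemma 1, the lower time average of the right side is at least $\kappa S+\kappa^3w/2$. This proves the first inequality.

Let $\Psi_1$ be the minimum in (1). Choose $\kappa=S/(2U^2)$ if this is at most $1$, and $\kappa=(S/(2U^2))^{1/3}$ otherwise. In either case the supremum is at least $\Psi_1$.

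If $U^2\le w/4$, the choice $\kappa=w/(4U^2)$ gives at least $w^4/(64U^6)$. If $U^2>w/4$, then $w^4/U^6\le64\Psi_1$, since $w\le S$. These estimates give the second inequality. ∎

**Theorem 3.** *Under Assumption 1 and either (P) or (H), for every $U>0$,*
$$\Psi(U)/65\le\Pi(U)\le C\,\Psi(U).$$
*For Gaussian accelerations, $C$ depends only on $d$ and $N$.*

**Proof.** The lower bound is Theorem 2. For the upper bound, choose the unit of length so that $S=1$.

If $U\le1$, take
$$T_0=\big\lceil\max\{(2/U)^{2/3},\,4w/U^2\}\big\rceil.$$
Then $\delta(T_0)\le UT_0^2$, and Lemma 2 gives
$$\Pi(U)\le CU^2T_0^4\le C(U^{-2/3}+w^4U^{-6}).$$

If $U$ exceeds a sufficiently large constant, apply Lemma 4 to $\xi$ and Lemma 3 with $R=\rho=(U-2)/8$. This gives $\Pi(U)\le C/U^2$. For intermediate $U$, use $\Pi(U)\le\Pi(1)$.

In the Gaussian case the innovations are Gaussian, with $\mathbf E|\theta_k|^2\le NS$ and $\mathbf E|\nu_k^v|^2\le Nw$. Hence $M_p$ is bounded in terms of $p$ and $N$. ∎

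To state the exact constant, define
$$\mathcal HV=\tfrac12\operatorname{tr}(\Sigma\nabla^2V)-\tfrac14|\nabla V|^2,\qquad \Lambda(\Sigma)=\sup_V\ \min_{\mathbb B}\mathcal HV,$$
where $V$ ranges over functions smooth near $\mathbb B$.

**Theorem 4.** *Under Assumption 1 and either (P) or (H),*
$$\lim_{U\to\infty}U^2\,\Pi(U)=16\Lambda(\Sigma),\qquad \frac{S^2}4\le\Lambda(\Sigma)\le\frac{\lambda_1}{d}\operatorname{tr}(\Sigma^2).$$
*If $\Sigma=sI$, then $\Lambda(\Sigma)=\lambda_1s^2$. In that case, every family of $U$-admissible strategies with $U^2\langle|\mu_k|^2\rangle\to16\lambda_1s^2$ satisfies*
$$\langle f(|u_k|/U)\rangle\to\int_{\mathbb B}f(|y|)\,\phi(y)^2\,dy\qquad\text{for every }f\in C[0,1].\tag{14}$$

**Proof.** *Step 1: the constant.* The function $V=S|y|^2/2$ gives $\Lambda\ge S^2/4$. For any $V$, integration by parts and radial symmetry give
$$\int_{\mathbb B}\phi^2\mathcal HV=-\int_{\mathbb B}\big(\phi\,\nabla\phi^\top\Sigma\nabla V+\tfrac14\phi^2|\nabla V|^2\big)\le\int_{\mathbb B}|\Sigma\nabla\phi|^2=\frac{\lambda_1}d\operatorname{tr}(\Sigma^2).$$
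If $\Sigma=sI$, then for positive smooth $G$,
$$\mathcal H(-2s\log G)=-s^2\Delta G/G.\tag{15}$$
Taking $G(y)=\phi(y/(1+\gamma))$ and letting $\gamma\downarrow0$ gives $\Lambda=\lambda_1s^2$.

*Step 2: the lower bound.* By Theorem 3, it suffices to consider strategies with $\langle|\mu_k|^2\rangle=O(U^{-2})$. Put
$$R=U/4,\qquad y_k=(-1)^kz_k/R,\qquad m_k=(-1)^k\mu_k.$$
By (4), Lemma 5 applies. By (5),
$$\big\langle|y_{k-1}-(-1)^ku_k/U|^2\big\rangle=O(R^{-2}).\tag{16}$$

Extend any test function $V$ to have compact support. Completing a square gives, at $y_{k-1}$,
$$R^2|m_k|^2\ge\mathcal HV-\big[Rm_k^\top\nabla V+\tfrac12\operatorname{tr}(\Sigma\nabla^2V)\big].$$
Use Lemma 5 for the bracket. Then use (16) and the Lipschitz continuity of $\mathcal HV$ to obtain
$$\frac{U^2}{16}\langle|\mu_k|^2\rangle\ge\big\langle\mathcal HV((-1)^ku_k/U)\big\rangle-o(1).\tag{17}$$
The argument of $\mathcal HV$ lies in $\mathbb B$. Hence $\liminf U^2\Pi(U)\ge16\Lambda$.

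*Step 3: an auxiliary walk on a torus.* Fix $\gamma\in(0,1)$ and $J>1$. Choose $L$ so large that the translates of $5\mathbb B$ by the lattice $L\Sigma^{1/2}\mathbb Z^d$ are disjoint. Periodicity below refers to this lattice.

Choose a smooth $\varphi:[0,\infty)\to[0,1+\gamma]$ with $|\varphi'|\le1$, equal to $r$ for $r\le1+\gamma/2$ and to zero for $r\ge5$. Extend $\Phi(y)=\varphi(|y|)y/|y|$ periodically. Choose also a smooth periodic $\omega$ with values in $[0,1]$, equal to $0$ on $\mathbb B$ and to $1$ outside the translates of $\{|y|<1+\gamma/2\}$. In operator norm,
$$|\Phi|\le1+\gamma,\qquad |\nabla\Phi|\le1,\qquad |I-\nabla\Phi|\le2\omega,\qquad |\nabla^2\Phi|\le C_\gamma\omega.\tag{18}$$
In Steps 3 and 4, constants may depend on the model but not on $J$ or $R$. Remainders as $R\to\infty$ may depend on $J$.

We use the following case of [10, Theorem 5]. Let $\sigma>0$, and let $H(p,x)$ be a positive definite quadratic form in $p$ plus a smooth $\mathbb Z^d$-periodic function of $x$. Then, for some constant $\bar H$, the equation
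$$-\tfrac{\sigma^2}2\Delta V+H(\nabla V,x)=\bar H$$
has a periodic $C^2$ solution. This solution is smooth by elliptic regularity.

The substitution $y=L\Sigma^{1/2}x$ therefore gives a smooth periodic $V$ and a constant $\lambda$ with
$$\mathcal HV+J\omega=\lambda.$$
Since $\omega=0$ on $\mathbb B$, the definition of $\Lambda$ implies $\lambda\le\Lambda$. Define
$$y_0=0,\qquad y_k=y_{k-1}+\frac{\xi_k}R-\frac{\nabla V(y_{k-1})}{2R^2}.$$
The expression averaged in Lemma 5 now equals $\lambda-J\omega-\frac14|\nabla V|^2$. Thus
$$\big\langle\tfrac14|\nabla V(y_{k-1})|^2+J\omega(y_{k-1})\big\rangle\le\Lambda+o(1).\tag{19}$$

*Step 4: the upper bound.* Put $Z'_k=R\Phi(y_k)$. Taylor's formula and (18) give
$$Z'_k-Z'_{k-1}=\nabla\Phi(y_{k-1})\xi_k+r_k,$$
$$R|r_k|\le\tfrac12|\nabla V(y_{k-1})|+C_\gamma\omega(y_{k-1})|\xi_k|^2+O\big((1+|\xi_k|^3)/R\big).$$
By (19), $\langle\omega(y_{k-1})\rangle\le C/J$ for large $R$. Cauchy–Schwarz and (19) then yield
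$$R\langle|r_k|^2\rangle^{1/2}\le\sqrt\Lambda+C_\gamma J^{-1/4}+o(1).$$

The part of the innovation not yet absorbed is
$$\xi'_k=(I-\nabla\Phi(y_{k-1}))\xi_k.$$
It is a martingale difference with $|\xi'_k|\le2\omega(y_{k-1})|\xi_k|$, so $\langle|\xi'_k|^2\rangle\le CJ^{-1/2}$. Apply Lemma 4 to $\xi'$ with radius $\gamma R$, and call the resulting process $Z''$. Then $Z=Z'+Z''$ satisfies $|Z_k|\le(1+2\gamma)R$ and
$$R\langle|Z_k-Z_{k-1}-\xi_k|^2\rangle^{1/2}\le\sqrt\Lambda+C_\gamma J^{-1/8}+o(1).$$

Apply Lemma 3 with $\rho=\gamma R$, choosing $R$ so that $U=2\sqrt S+4(1+3\gamma)R$. It follows that
$$\limsup_{U\to\infty}U\sqrt{\Pi(U)}\le4(1+3\gamma)\big(\sqrt\Lambda+C_\gamma J^{-1/8}\big).$$
Let $J\to\infty$ and then $\gamma\downarrow0$.

*Step 5: the thrust distribution.* Let $\Sigma=sI$, let $F$ be smooth and radial, and let $\kappa>0$. Let $G>0$ be the principal Dirichlet eigenfunction of $-\Delta-\kappa F$ on $(1+\gamma)\mathbb B$, with eigenvalue $\lambda(\gamma,\kappa)$. For an asymptotically optimal family, (15) and (17) give
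$$\lambda(\gamma,\kappa)+\kappa\limsup_{U\to\infty}\langle F(u_k/U)\rangle\le\lambda_1.$$
Let $\gamma\downarrow0$. First-order perturbation of the simple eigenvalue $\lambda_1$ gives
$$\lambda(0,\kappa)=\lambda_1-\kappa\int F\phi^2+o(\kappa).$$
Hence $\limsup_U\langle F(u_k/U)\rangle\le\int F\phi^2$. Applying this also to $-F$ proves convergence, and uniform approximation gives (14). ∎

## 4 Examples

**The existing controller.** In the linear case $g_k\equiv1$, also considered in [1], equation (11) gives
$$\mathbf E|u_n|^2\sim\frac{16wn}{(1+\alpha)^2},\qquad \mathbf E|e_n|^2\to\frac w{1-\alpha^2}.$$
The simulation in [1] uses $w=2\times10^{-3}\ \mathrm{m^2/s^4}$, $\alpha=-0.1$ and $t=0.5$ s. With these values, the growth formula puts the root-mean-square input at gravitational acceleration after about twenty minutes. By Theorem 4, a sufficiently large fixed limit already permits a smaller average error than $w/(1-\alpha^2)$.

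**A protected target.** Let $d=3$ and $W=w_0I$. Then $\Sigma=w_0I$, $\lambda_1=\pi^2$ and $\phi(y)=\sin(\pi|y|)/(\sqrt{2\pi}|y|)$. In physical units, the optimal error is
$$3t^4w_0+\frac{16\pi^2t^4w_0^2}{U^2}+o(U^{-2}).$$
The quadratic bound (13) gives $36$ in place of $16\pi^2\approx158$. By (14), the ratio $|u_k|/U$ has limiting density $2\sin^2(\pi r)$. Asymptotically optimal guardians thus use half their thrust on average and spend a vanishing fraction of time at the limit.

**A hostile target.** Let the accelerations be Gaussian with $W=w_0I_3$, and let a baseline of fixed length cycle through the three coordinate axes. The coordinates decouple, each is measured every third step, and $\Sigma=sI$.

In each coordinate, $\theta_k$ is a fixed multiple of $\nu_k^v$. If $P_v$ is the time-averaged velocity error variance per coordinate, Lemma 1 gives $s=(w_0+P_v)^2/w_0$. Therefore
$$\Pi(U)\sim\frac{16\pi^2(w_0+P_v)^4}{w_0^2\,U^2}.$$
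The velocity error variance grows by $w_0$ at each unmeasured step, so $P_v\ge w_0$. However small the range noise, this asymptotic price is at least sixteen times that for the protected target.

## 5 Conclusions

For the two information patterns considered, we have determined the price of an acceleration limit up to constants for every $U$, and with its exact constant as $U\to\infty$. The controllers obey the limit at every step and keep the mean-square error bounded despite unbounded target manoeuvres.

The results have three restrictions. The criterion is the time average at sampling instants; by (12) and (14), asymptotically optimal strategies in the isotropic case have mid-sample errors of order $U$. For non-Gaussian accelerations in (H), the controllers use the exact Bayes estimate, and we make no claim about its computational cost. If the sum of the squared ranges is also used, or the baseline is adapted to the data, we prove only the lower bound of Theorem 2, and the exact optimum remains open.
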